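# Semi-bandit PCA: Nearly Minimax Regret for Every Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of online principal component analysis when the learner sees each data point only through the $k$-dimensional subspace it has chosen. For $T\ge d$ points in the unit ball of $\mathbb R^d$ and every $1\le k<d$, the rate is $(d-k)\sqrt{T/d}$. To our knowledge only the case $k=1$ was known. Compared with full information, this feedback costs a factor of about $\sqrt{d/k}$ when $k\le d/2$, and only logarithmic factors when $k\ge d/2$. Our algorithm runs in polynomial time and uses a matrix analogue of the hybrid regularizer of Zimmert, Luo and Wei (2019). Its variance is charged to an imaginary second learner that keeps one component fewer. The lower bound holds already for i.i.d. data with a fixed eigengap.

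## 1 Introduction

Online principal component analysis (PCA) is a basic model of learning to compress. In each of $T$ rounds a learner chooses a rank-$k$ orthogonal projector $P_t$, a point $z_t$ in the unit ball of $\mathbb R^d$ arrives, and the learner pays $\|z_t-P_tz_t\|^2$. The *regret* compares the total payment with that of the best fixed projector. If $z_t$ is revealed after each round, the minimax regret is of order $\sqrt{kT}$ for $k\le d/2$ and $(d-k)\sqrt{(T/d)\log(d/(d-k))}$ for $k\ge d/2$ (Nie et al., 2013).

Sometimes the projection is itself the measurement, and the discarded part is never seen. An example is a receiver that combines $d$ antennas into $k$ channels. For $k=1$ this is the bandit PCA problem of Kotłowski and Neu (2019), whose rate $\tilde\Theta(\sqrt{dT})$ was recently established by Blanchard et al. (2026).

Here we settle the problem for all $k$, up to logarithmic factors. We call it *semi-bandit PCA*, since it becomes the semi-bandit problem over subsets of size $k$ when both players are confined to diagonal matrices. Our contributions are as follows.

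1. We give an efficient Follow-the-Regularized-Leader (FTRL) algorithm with a hybrid matrix regularizer and a new rule for sampling subspaces (Section 2.1).
2. We bound its regret for gain matrices of any rank in terms of the loss of the best $(k-1)$-dimensional subspace. When that loss is zero, the regret is polylogarithmic in $T$ (Section 3.1).
3. With one data point per round, we prove that the minimax regret is $\tilde\Theta\big((d-k)\min\{T/d,\sqrt{T/d}\}\big)$ for all $d$, $k$ and $T$ (Section 3.2).
4. For $k\ge d/2$, we conclude that seeing the discarded part of the data helps by at most logarithmic factors (Section 3.3).

Our starting point is an idea of Zimmert, Luo and Wei (2019). In a semi-bandit, rarely played arms behave as in a bandit problem, while arms that are almost always played behave as under full information. Adding the entropy of the *complement* to a bandit regularizer handles both kinds at once. We apply this idea to eigenvalues.

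Matrices bring a new difficulty: the learner must also estimate the entries that couple the two kinds of directions. To explore, it has to give up a direction that it normally keeps. The gain of that direction can then dominate the variance of the estimate while hardly appearing in the learner's loss. We show that it does appear in the loss of FTRL run with $k-1$ components on the same estimates, and that this loss satisfies a self-bounding inequality.

### 1.1 Related work

**Online PCA.** Warmuth and Kuzmin (2008) used the von Neumann entropy of the discarded subspace as a regularizer under full information. Nie et al. (2013) proved that this method is minimax optimal for data in the unit ball.

**Bandit PCA.** For $k=1$ and gains of rank $r$, Kotłowski and Neu (2019) obtained regret $O(d\sqrt{rT\log T})$ with the log-determinant regularizer. The closest work to ours is that of Blanchard et al. (2026), who proved that the rate for $k=1$ is $\tilde\Theta(r\sqrt{dT})$. We borrow the log-determinant from the first paper. From the second we borrow isotropic exploration of nested leading eigenspaces, although we do not need its epochs. For $k\ge2$, generic linear bandit algorithms in dimension $O(d^2)$ give regret $\tilde O(d^2\sqrt T)$. We know of no earlier upper or lower bound specific to semi-bandit feedback for $k\geq 2$.

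**Compressed observations.** Gonen et al. (2016) learn a subspace from a few coordinates of each sample, Azizyan et al. (2018) use random projections, and Saad-Falcon et al. (2025) estimate a leading eigenvector from adaptive projections. These works measure the quality of a final estimate, so an exploratory measurement is not charged for the signal it misses.

**Hybrid regularizers.** Sums of regularizers were used for bandits by Bubeck et al. (2018). Zimmert, Luo and Wei (2019) combined the Tsallis entropy with the Shannon entropy of the complement. They showed that selecting more than half of the arms with semi-bandit feedback has the full-information regret rate. Section 3.3 is a noncommutative counterpart of that result. Their logarithmic bound for stochastic losses with a gap has no such counterpart (Section 3.2).

## 2 Problem Setting and Algorithm

Fix $1\le k<d$ and $r\in[1,d]$, and let $n=d-k$. In round $t$ the environment chooses a gain matrix with $0\preceq G_t\preceq I$ and $\operatorname{tr}G_t\le r$. The choice may depend on all earlier rounds. Simultaneously the learner chooses a rank-$k$ orthogonal projector $P_t$. It suffers the loss $\langle I-P_t,G_t\rangle$ and observes only $P_tG_tP_t$. The setting of the introduction has $G_t=z_tz_t^\top$ and $r=1$.

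We study the pseudo-regret
$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\langle I-P_t,G_t\rangle-L_k,
\qquad
L_h=\min_{\operatorname{rank}P=h}\mathbb E\sum_{t=1}^T\langle I-P,G_t\rangle ,
$$
where the minimum is over orthogonal projectors. Averaging over a uniformly random $P$ shows that $L_h\le r(d-h)T/d$.

**Notations.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$, and $\|\cdot\|_{L^p}$ is the norm of a random variable. The symbol $\lesssim$ hides a universal constant. The expectation $\mathbb E_t$ is conditional on the past and on $G_t$. We set
$$\rho=\min\{r,n\},\qquad \Lambda=\rho\log(en).$$

A vector in $[0,1]^m$ with integer sum $s$ is the vector of inclusion probabilities of some random set of size $s$. We always draw such a set by systematic sampling (Madow, 1949). Lay intervals of the given lengths end to end, and select those that meet $u+\mathbb Z$ for a uniform $u\in[0,1)$. The pairwise inclusion probabilities are then explicit.

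### 2.1 Our algorithm

The algorithm has a learning rate $\eta$ and an exploration rate $\gamma=\Lambda\eta\le1/2$. Its regularizer is
$$
\Psi(X)=-\log\det X+\operatorname{tr}\big[(I-X)\log(I-X)\big].
$$
Thus $\Psi(X)=\operatorname{tr}\psi(X)$, where $\psi'(x)=-1/x-\log(1-x)-1$ is an increasing bijection from $(0,1)$ to $\mathbb R$.

Let $\mathcal F_h=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=h\}$. Let $M_t=\eta(\hat G_1+\dots+\hat G_t)$, where the estimates $\hat G_t$ are defined below. For $1\le h<d$, the first-order optimality condition gives
$$
X_t^{(h)}:=\operatorname*{argmax}_{X\in\mathcal F_h}\ \langle X,M_{t-1}\rangle-\Psi(X)=(\psi')^{-1}(M_{t-1}-\lambda I),\tag{1}
$$
where $\lambda$ is the unique number that makes the trace equal to $h$. The algorithm uses $X_t=X_t^{(k)}$.

To describe one round we drop the index $t$ and work in an eigenbasis of $M_{t-1}$. Then $X=\operatorname{diag}(x)$ with $1>x_1\ge\dots\ge x_d>0$. Put $y_i=1-x_i$ and $x_{d+1}=0$.

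**Core and rest.** Let $c$ be the number of indices with $y_i<1/4$, with one exception. If this number equals $k$ and $y_k>\frac12\sum_{i\le k}y_i$, we call the index $k$ a *pivot* and set $c=k-1$. The *core* is $C=\{1,\dots,c\}$ and the *rest* is $R=\{c+1,\dots,d\}$. When $R\ne\emptyset$, define
$$
\mu=\sum_{i\in R}x_i,\quad \nu=\sum_{i\in C}y_i,\quad \kappa=\max\{1,\lfloor\mu\rfloor\},\quad s=c-k+\kappa,\quad a_i=\frac{s\,y_i}{\nu}\ \ (i\in C).
$$

**Probes.** For $c+\kappa\le j\le d$, *probe $j$* is the following random projector. Draw $A\subseteq C$ of size $s$ with inclusion probabilities $a_i$. Independently draw $\kappa$ independent standard Gaussian vectors $g_1,\dots,g_\kappa$ supported on $U=\{c+1,\dots,j\}$. Project onto
$$\operatorname{span}\big(\{e_i:i\in C\setminus A\}\cup\{g_1,\dots,g_\kappa\}\big),$$
which almost surely has dimension $c-s+\kappa=k$.

By rotational invariance the mean of this projector is a diagonal matrix $\operatorname{diag}(m^{j})$. The entry $m^j_i$ equals $1-a_i$ on $C$, equals $\kappa/(j-c)$ on $U$, and is zero elsewhere. We give the probes the weights
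$$
q_j=\frac{(j-c)(x_j-x_{j+1})}{\kappa},\qquad q=\sum_{j=c+\kappa}^dq_j .
$$

**Plain rounds.** A *plain round* projects onto the coordinates in a random set $S$ of size $k$ with inclusion probabilities
$$
\tilde x=\frac{x-\frac1{16}\sum_jq_jm^j}{1-q/16}.
$$
If $R=\emptyset$, the round is always plain and $\tilde x=x$.

**Estimates.** Let $p_{ij}$ be the probability that the round is plain and $i,j\in S$. For $j\in R$, let $Q_j$ be the probability that the round is a probe with $j\in U$. After a plain round we set
$$
\hat G_{ij}=\frac{G_{ij}\,\mathbb 1\{i,j\in S\}}{p_{ij}}\qquad\text{if } i,j\in C\ \text{ or }\ i=j\in R.\tag{2}
$$
After a probe we form
$$
W=\sum_{i\in C\setminus A}\frac{e_ie_i^\top}{1-a_i}+\frac1\kappa\sum_{l=1}^\kappa g_lg_l^\top,\qquad H=WGW .
$$
Since $W=WP=PW$, the matrix $H$ can be computed from the feedback. We set
$$
\hat G_{ij}=\hat G_{ji}=\frac{H_{ij}}{\beta_iQ_j}\qquad\text{if } i<j\ \text{ and }\ j\in R,\tag{3}
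$$
where $\beta_i=1$ on $C$ and $\beta_i=1+1/\kappa$ on $R$. In both kinds of round, all other entries of $\hat G$ are zero.

> **Algorithm 1: FTRL for semi-bandit PCA.** For $t=1,\dots,T$:
> 1. Compute $X_t$ from (1), together with its core and rest.
> 2. If $R=\emptyset$, play a plain round.
> 3. If $R\neq\emptyset$, play probe $d$ with probability $\gamma$ (a *forced* probe). If the round is not forced, play probe $j$ with probability $q_j/16$ and a plain round with probability $1-q/16$.
> 4. Observe $P_tG_tP_t$ and form $\hat G_t$ by (2) or (3).

Lemma 1 shows that all these distributions exist. A round needs one eigendecomposition, one scalar root search and $O(d^3)$ further operations.

**Intuition behind the regularizer.** The log-determinant charges the squared estimate of entry $(i,j)$ with weight $x_ix_j$. This offsets the importance weights of rarely played directions. On the core, however, the weight is close to one, which is too large when $n\ll d$.

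The entropy of the complement charges the same entry with weight about $y_i+y_j$. Core entries are observed with constant probability, so their total charge is at most a constant times the learner's loss. With the sum of the two regularizers, each block of $\hat G$ can be assigned to the term that suits it.

## 3 Main Results

We first state a bound for all $r$ and then specialize it to $r=1$, where it is optimal up to logarithmic factors.

### 3.1 Arbitrary gain matrices

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. Let $T\ge d$ and $0<\eta\le\eta_0:=c_0/(\rho\log^4T+\sqrt r)$. Then Algorithm 1 satisfies*
$$
\mathrm{Reg}_T\lesssim\frac{n\log T}{\eta}+\eta\Lambda L_{k-1}.
$$
*In particular, given $L\ge L_{k-1}$, the choice $\eta=\min\{\eta_0,\sqrt{n\log T/(\Lambda L)}\}$ yields*
$$
\mathrm{Reg}_T\lesssim\sqrt{n\Lambda L\log T}+n\rho\log^5T+n\sqrt r\log T .
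$$

The proof is in Section 4. One may always take $L=2rnT/d$, which gives regret $\tilde O(n\sqrt{r\rho T/d})$. For $k=1$ this recovers the optimal rate $\tilde O(r\sqrt{dT})$ of Blanchard et al. (2026).

At the other extreme, suppose the points $z_t$ are chosen adversarially from an unknown fixed subspace of dimension $k-1$. Then $L_{k-1}=0$, and with $\eta=\eta_0$ the expected total compression loss is $O(n\log^5T)$.

### 3.2 Special case: one data point per round

Let $\mathcal R(d,k,T)$ be the minimax pseudo-regret for $r=1$.

**Theorem 2.** *For all $1\le k<d$ and $T\ge1$,*
$$
10^{-4}\,n\min\Big\{\frac Td,\sqrt{\frac Td}\Big\}\ \le\ \mathcal R(d,k,T)\ \le\ \frac{nT}{d}.
$$
*For $T\ge d$,*
$$
\mathcal R(d,k,T)\lesssim n\sqrt{\frac{T\log(en)\log T}{d}}+n\log^5T .
$$
*The lower bound holds even if $G_t=z_tz_t^\top$ with i.i.d. $z_t$, the learner observes $P_tz_t$, and the $k$-th and $(k+1)$-th largest eigenvalues of $\mathbb E[z_tz_t^\top]$ differ by at least $1/(16k)$.*

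*Proof.* A uniformly random projector has expected loss at most $n/d$ per round, which gives the bound $nT/d$. The second upper bound is Theorem 1 with $r=\rho=1$ and $L=2nT/d$. The lower bound is proved in Appendix B. ∎

For $T\geq d$ and every $k\le d/2$ the rate is therefore $\tilde\Theta(\sqrt{dT})$, against $\Theta(\sqrt{kT})$ under full information. The eigengap of the hard instances does not shrink with $T$. Hence no algorithm has regret $O(\log T)$ with a constant that depends only on $d$ and the eigengap.

### 3.3 Special case: keeping at least half of the dimensions

Let $\mathcal R_{\rm full}(d,k,T)$ be the minimax regret for $r=1$ when $G_t$ is revealed after each round.

**Theorem 3.** *If $k\ge d/2$ and $T\ge d\log^9(eT)$, then*
$$
\mathcal R(d,k,T)\lesssim\sqrt{\frac{\log(en)\log T}{\log(d/n)}}\ \mathcal R_{\rm full}(d,k,T).
$$
*If in addition $n=O(1)$ and $T\le d^{O(1)}$, the two minimax regrets agree up to a constant factor.*

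*Proof.* The condition on $T$ makes the term $n\log^5T$ in Theorem 2 at most the first term. Nie et al. (2013) prove that, for $k\ge d/2$ and $T\ge d\log_2(d/n)$, every full-information algorithm has regret $\Omega(n\sqrt{T\log(d/n)/d})$ on some fixed sequence. Dividing gives the inequality. For the last claim, note that additional feedback cannot increase the minimax regret. ∎

## 4 Proof of Theorem 1

Define the *shadow* iterate and its loss by
$$
X_t'=X_t^{(k-1)},\qquad\sigma_t=\langle I-X_t',G_t\rangle,
$$
with $X_t'=0$ if $k=1$. The shadow is built from the estimates of the actual learner and is never played. We take $c_0$ small enough that $\gamma\le1/2$. This is possible because $\eta\Lambda\le c_0\log(eT)/\log^4T\lesssim c_0$.

**Lemma 1.** *Algorithm 1 is well defined, $\mathbb E_t\hat G_t=G_t$, and*
$$\mathbb E_t\langle I-P_t,G_t\rangle\le\langle I-X_t,G_t\rangle+6\gamma\sigma_t .$$

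Fix $h\in\{k-1,k\}$ with $h\ge1$. Let $\Phi(M)=\max_{V\in\mathcal F_h}\langle V,M\rangle-\Psi(V)$, and let $D_\Psi$ be the Bregman divergence of $\Psi$. By (1), $\nabla\Psi(X_t^{(h)})$ differs from $M_{t-1}$ by a multiple of $I$. Since the trace is constant on $\mathcal F_h$, every $V\in\mathcal F_h$ satisfies
$$\langle V,M_{t-1}\rangle-\Psi(V)=\Phi(M_{t-1})-D_\Psi(V,X_t^{(h)}).$$
It follows that $\Phi(M_t)-\Phi(M_{t-1})=\eta\langle X_t^{(h)},\hat G_t\rangle+\mathrm{stab}_t$, where
$$
\mathrm{stab}_t=\max_{V\in\mathcal F_h}\ \eta\langle V-X_t^{(h)},\hat G_t\rangle-D_\Psi(V,X_t^{(h)}).
$$

Let $P^*$ attain $L_h$, and put $V^*=(1-\frac1T)P^*+\frac1TX_1^{(h)}$, where $X_1^{(h)}=\frac hdI$. We sum over $t$ and use $\Phi(M_T)\ge\langle V^*,M_T\rangle-\Psi(V^*)$ and $\Phi(0)=-\Psi(X_1^{(h)})$. This gives
$$
\eta\sum_{t=1}^T\langle V^*-X_t^{(h)},\hat G_t\rangle\le\underbrace{\Psi(V^*)-\Psi(X_1^{(h)})}_{\text{penalty}}+\underbrace{\sum_{t=1}^T\mathrm{stab}_t}_{\text{stability}}.\tag{4}
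$$
The next two lemmas bound these terms. They are proved, together with Lemma 1, in Appendix A.

**Lemma 2.** *The penalty is at most $4n\log T$, and $\sum_t\langle P^*-V^*,G_t\rangle\le2n$.*

**Lemma 3.** *If $c_0$ is small enough, then for both values of $h$,*
$$\mathbb E_t[\mathrm{stab}_t]\lesssim\eta^2\Lambda\sigma_t+1/T,$$
*with a constant that does not depend on $c_0$.*

The point of Lemma 3 is that the same quantity $\sigma_t$ controls the stability of both the learner and the shadow.

*Proof of Theorem 1.* Put $\bar\sigma=\mathbb E\sum_t\sigma_t$. Take expectations in (4) and apply the three lemmas. For a universal constant $K$ we obtain
$$
\mathbb E\sum_{t=1}^T\langle I-X_t^{(h)},G_t\rangle\le L_h+\frac{Kn\log T}{\eta}+K\eta\Lambda\bar\sigma.\tag{5}
$$
Choose $c_0$ so that $K\eta\Lambda\le1/2$. If $k\ge2$, take $h=k-1$. The left side of (5) is then $\bar\sigma$ itself, so
$$
\bar\sigma\le2L_{k-1}+\frac{2Kn\log T}{\eta}.\tag{6}
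$$
If $k=1$, then $\bar\sigma=L_0$ and (6) holds as well. Now take $h=k$ in (5) and use Lemma 1 and (6):
$$
\mathrm{Reg}_T\le\frac{Kn\log T}{\eta}+(K+6)\eta\Lambda\bar\sigma\lesssim\frac{n\log T}{\eta}+\eta\Lambda L_{k-1}.
$$
The second claim follows by substituting the stated $\eta$. ∎

## 5 Conclusions

With one data point per round and $T\geq d$, semi-bandit PCA has minimax regret $\tilde\Theta((d-k)\sqrt{T/d})$ for every $k$. The upper bound combines an entropy on the complement with a comparison to a learner of rank $k-1$.

Several questions remain. We have not determined the logarithmic factors in general, and we have not shown that the dependence on $r$ in Theorem 1 is optimal for all $k$. We also do not know whether $L_{k-1}$ can be replaced by $L_k$. Finally, our tuning uses the horizon and an upper bound on $L_{k-1}$.

## A Omitted Details for the Proof of Theorem 1

When working within one round we use the basis of Section 2.1. By (1) the shadow is diagonal in the same basis, say $X'=\operatorname{diag}(x')$. Put $y_i'=1-x_i'$, and write
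$$\sigma=\sum_iy_i'G_{ii},\qquad\tau=\sum_{i\in R}G_{ii}.$$

### A.1 Sampling rule

**Lemma 4.** *We have $x_i'\le x_i$ for all $i$. For $i\le k$ we also have*
$$y_i'\ge\frac{y_i}{3\sum_{l\le k}y_l}.$$

*Proof.* For $k=1$ both claims are immediate. For $k\ge2$, the smaller trace requires a larger multiplier in (1). Hence there is $\Delta>0$ with $\psi'(x_i)-\psi'(x_i')=\Delta$ for all $i$. This gives $x_i'\le x_i$ and
$$
\log\frac{y_i'}{y_i}+\Big(\frac1{x_i'}-\frac1{x_i}\Big)=\Delta .
$$
The bracket is nonnegative, so $y_i'\le e^\Delta y_i$. Since $\sum_{l\le k}y_l'\ge k-\operatorname{tr}X'=1$, we get $e^\Delta\ge1/\sum_{l\le k}y_l$.

If $x_i'\ge1/2$, the bracket is at most one, so $y_i'\ge e^{\Delta-1}y_i$ and the claim follows. Otherwise $y_i'>1/2$, while the claimed lower bound is at most $1/3$. ∎

**Lemma 5.** *Suppose that $R\ne\emptyset$.*

*(a) We have $y_i'\ge1/6$ on $R$. Consequently $\tau\le6\sigma$, $|R|\le12n$ and $\tau\le12\rho$.*

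*(b) The integer $s$ is nonnegative, and it is zero if $C=\emptyset$. For $i\in C$ we have $a_i\le\min\{1/2,3y_i'\}$ and $(\mu/\kappa)a_i\le2y_i$.*

*(c) We have $q\le\mu/\kappa\le2$. For $j\in R$ we have $Q_j\ge\gamma$ and $x_j/Q_j\le96\min\{1,\kappa/(j-c)\}$.*

*(d) The vector $\tilde x$ lies in $[0,1]^d$ and has sum $k$. Moreover $p_{ii}\ge x_i/4$ for all $i$, and $p_{ij}\ge1/6$ for $i,j\in C$.*

*Part (d) also holds if $R=\emptyset$.*

*Proof.* Note that $\kappa\le|R|$, $\mu/\kappa\le2$ and $\nu-\mu=c-k$. The last identity gives $s=\nu-\mu+\kappa$. If there is a pivot, then $\mu=1+\sum_{l<k}y_l\in[1,5/4)$, so $\kappa=1$ and $s=0$.

(a) An index of $R$ other than a pivot has $y_i'\ge y_i\ge1/4$. A pivot has $y_k'\ge1/6$ by Lemma 4. The consequences follow from $\sum_iy_i'=n+1\le2n$ and $\tau\le\min\{r,|R|\}$.

(b) Suppose that $\mu\ge1$, which includes the case $C=\emptyset$. Then $s$ is an integer in $(\nu-1,\nu]$, so $s=\lfloor\nu\rfloor$ and $a_i\le y_i$. All the claims follow.

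Now suppose that $\mu<1$. There is no pivot and $\kappa=1$. The integer $\nu-\mu$ exceeds $-1$, so it is nonnegative and $s\ge1$. Since $\mu s-\nu=(\mu-1)(\nu-\mu)\le0$, we have $\mu a_i\le y_i$. Two subcases remain.

- If $\nu-\mu\ge1$, then $s\le2\nu$, so $a_i\le2y_i\le\min\{1/2,2y_i'\}$.
- If $\nu=\mu$, then $c=k$ and $a_i=y_i/\sum_{l\le k}y_l$. This is at most $1/2$ because there is no pivot, and at most $3y_i'$ by Lemma 4.

(c) For $j\ge c+\kappa$, summation by parts gives
$$
\sum_{l\ge j}q_l=\frac1\kappa\Big((j-c)x_j+\sum_{l>j}x_l\Big).\tag{7}
$$
Taking $j=c+\kappa$ shows that $q\le\mu/\kappa$. The forced probe has $U=R$, so $Q_j\ge\gamma$.

For $j\ge c+\kappa$, (7) and $\gamma\le1/2$ give $Q_j\ge(j-c)x_j/(32\kappa)$. For $c<j<c+\kappa$ we have $\kappa\ge2$. Then there is no pivot, $x_l\le3/4$ on $R$, and $\mu\ge\kappa$. By (7), $q\ge(\mu-3\kappa/4)/\kappa\ge1/4$. Hence $Q_j\ge q/32\ge x_j/96$.

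(d) We claim that for every $i$,
$$
\sum_jq_jm_i^j\le8x_i,\qquad\sum_jq_j(1-m_i^j)\le8y_i.\tag{8}
$$

- For $i\in C$, the first sum is at most $q\le2\le8x_i$. The second equals $qa_i\le2y_i$.
- For $i\in R$, the first sum telescopes to $x_{\max\{i,c+\kappa\}}\le x_i$. If $i$ is not a pivot, the second is at most $2\le8y_i$.
- For a pivot, (7) gives $q=\mu$. The second sum is then $\mu-x_k=\sum_{l\le k}y_l<2y_k$.

By (8),
$$
(1-q/16)\,\tilde x_i\ge x_i/2,\qquad y_i/2\le(1-q/16)(1-\tilde x_i)\le y_i .
$$
Thus $\tilde x\in[0,1]^d$ and $p_{ii}\ge(1-\gamma)x_i/2\geq x_i/4$. The entries of $\tilde x$ sum to $k$ because those of $x$ and of each $m^j$ do. For $i,j\in C$, a union bound gives
$$p_{ij}\ge(1-\gamma)(1-q/16-y_i-y_j)\ge3/16 .$$
If $R=\emptyset$, then $p_{ii}=x_i$ and $p_{ij}\ge1-y_i-y_j\ge1/2$. ∎

*Proof of Lemma 1.* The distributions exist by Lemma 5. Conditional on the round not being forced, $P$ has mean $X$ by the definition of $\tilde x$. By parts (a) and (b), a forced probe has expected loss at most $\sum_{i\in C}a_iG_{ii}+\tau\le6\sigma$. This proves the loss bound.

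The entries in (2) are clearly unbiased. For (3), condition on a probe with set $U$. If $j\in R\setminus U$, then $We_j=0$ and $H_{ij}=0$.

If $j\in U$ and $i\in C$, then $H_{ij}=W_{ii}\,e_i^\top GWe_j$. The factor $W_{ii}$ has mean one and is independent of $We_j$, which has mean $e_j$. So $\mathbb E[H_{ij}\mid U]=G_{ij}$.

If $i,j\in U$, then $H_{ij}=\kappa^{-2}\sum_{l,l'}g_{li}(g_l^\top Gg_{l'})g_{l'j}$. A term with $l\ne l'$ has mean $G_{ij}$. A term with $l=l'$ has mean $2G_{ij}+\mathbb 1\{i=j\}\sum_{u\in U}G_{uu}$. Therefore
$$
\mathbb E[H_{ij}\mid U]=\Big(1+\frac1\kappa\Big)G_{ij}+\frac{\mathbb 1\{i=j\}}{\kappa}\sum_{u\in U}G_{uu}.\tag{9}
$$
Whenever $i<j$ and $j\in U$, we have $i\in C\cup U$. A probe with $j\in U$ occurs with probability $Q_j$, so (3) is unbiased. Together, (2) and (3) cover each entry exactly once. ∎

### A.2 Regularization penalty

*Proof of Lemma 2.* Let $m=d-h\le2n$. The matrix $V^*$ has $h$ eigenvalues that are at least $h/d$, and $m$ eigenvalues equal to $h/(dT)$. The log-determinant therefore contributes at most $m\log T$ to the penalty.

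The entropy term is nonpositive at $V^*$ and equals $-m\log(d/m)$ at $X_1^{(h)}$. Since $d\le T$, it also contributes at most $m\log T$. Finally,
$$\langle P^*-V^*,G_t\rangle\le\tfrac1T\langle I-X_1^{(h)},G_t\rangle\le m/T. \qquad ∎$$

### A.3 Stability term

The following lemma lets us divide an estimate between the two parts of $\Psi$.

**Lemma 6.** *Let $0\prec Z\prec I$. Let $E$ and $F$ be symmetric, with $\|Z^{1/2}EZ^{1/2}\|_{\rm op}\le1/2$ and $\|F\|_{\rm op}\le1$. Then for all $0\prec V\preceq I$,*
$$
\langle V-Z,E+F\rangle-D_\Psi(V,Z)\le\|Z^{1/2}EZ^{1/2}\|_F^2+\operatorname{tr}\big[(I-Z)F^2\big].
$$

*Proof.* Write $D_\Psi=D_1+D_2$ for the divergences of the two terms of $\Psi$, and let $\tilde E=Z^{1/2}EZ^{1/2}$. The concave function $\langle V-Z,E\rangle-D_1(V,Z)$ is maximized over $V\succ0$ at $V=(Z^{-1}-E)^{-1}$. Its maximum is
$$-\operatorname{tr}\tilde E-\log\det(I-\tilde E)\le\|\tilde E\|_F^2,$$
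because $-u-\log(1-u)\le u^2$ for $|u|\le1/2$.

Let $Y=I-Z$. The concave function $\langle V-Z,F\rangle-D_2(V,Z)$ is maximized over $V\preceq I$ at $I-V=\exp(\log Y-F)$. Its maximum is
$$
\operatorname{tr}e^{\log Y-F}-\operatorname{tr}Y+\langle Y,F\rangle\le\operatorname{tr}\big[Y(e^{-F}-I+F)\big]\le\operatorname{tr}[YF^2].
$$
The first step is the Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. The second uses $e^{-u}-1+u\le u^2$ for $|u|\le1$. Adding the two bounds proves the lemma. ∎

We apply Lemma 6 with $Z\in\{X,X'\}$. Both matrices are diagonal and $X'\preceq X$. Hence in either case
$$
\|Z^{1/2}EZ^{1/2}\|_F^2\le\sum_{i,j}x_ix_jE_{ij}^2,\qquad\operatorname{tr}[(I-Z)F^2]\le\sum_{i,j}y_i'F_{ij}^2.\tag{10}
$$

**Lemma 7.** *Let $N=\sum_{i,j}x_ix_j\hat G_{ij}^2$ on a probe, and let $N=0$ on a plain round. Conditionally on the past and on $G$, for every $p\ge1$,*
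$$
\mathbb EN\lesssim\Lambda\sigma,\qquad\|N\|_{L^p}\lesssim\frac{p^4\rho}{\eta},\qquad\big\|\,\eta\|\hat G\|_F\,\mathbb 1\{\text{probe}\}\big\|_{L^2}\lesssim d^2 .
$$

*Proof.* Condition on a probe with set $U$, and let $j\in U$. Since $W_{ii}\le2$ on $C$ and $G^2\preceq G$,
$$
\sum_{i\in C}x_iH_{ij}^2\le4\|GWe_j\|^2\le4H_{jj}.
$$
For $i\in U$ we use $H_{ij}^2\le H_{ii}H_{jj}$, which holds because $H\succeq0$. By (3),
$$
N\le2\Big(4+\sum_{i\in U}x_iH_{ii}\Big)\Big(\sum_{j\in U}\frac{x_jH_{jj}}{Q_j^2}\Big).\tag{11}
$$

By Gaussian hypercontractivity (Janson, 1997, Chapter 5), a polynomial $f$ of degree at most two in independent standard Gaussians satisfies $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$ for $p\ge2$. For $j\in U$, the entry $H_{jj}=\|G^{1/2}We_j\|^2$ is a sum of squares of such polynomials. Minkowski's inequality and (9) therefore give, for all $p\ge1$,
$$
\|H_{jj}\|_{L^p}\le4p^2w_j,\qquad w_j:=2G_{jj}+\tau/\kappa.\tag{12}
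$$
By parts (a) and (c) of Lemma 5,
$$
\sum_{i\in R}x_iw_i\le4\tau\lesssim\rho,\qquad
\Gamma:=\sum_{j\in R}\frac{x_jw_j}{Q_j}\le96\sum_{j\in R}\Big(2G_{jj}+\frac{\tau}{j-c}\Big)\lesssim\tau\log(en).
$$
Apply Hölder's inequality to (11), and bound the $L^{2p}$ norm of each factor by (12). We obtain
$$
\mathbb E[N^p\mid U]^{1/p}\lesssim p^4\rho\sum_{j\in U}\frac{x_jw_j}{Q_j^2}.\tag{13}
$$

For the first claim, take $p=1$ and average over the type of round. Index $j$ appears with probability $Q_j$, so $\mathbb EN\lesssim\rho\Gamma\lesssim\Lambda\tau\lesssim\Lambda\sigma$.

For the second claim, use $Q_j\ge\gamma=\Lambda\eta$. The right side of (13) is then at most $p^4\rho\Gamma/\gamma\lesssim p^4\tau/\eta\lesssim p^4\rho/\eta$.

For the third claim, note that on a probe $\eta\|\hat G\|_F\le(\eta/\gamma)\|H\|_F\le\operatorname{tr}H$. The core contributes at most $4d$ to this trace. By (12), the remaining part has $L^2$ norm $O(d^2)$. ∎

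*Proof of Lemma 3.* Let $Z=X^{(h)}\in\{X,X'\}$.

*Plain rounds.* Let $F$ be the $C\times C$ block of $\eta\hat G$, and let $E$ be its diagonal part on $R$. By Lemma 5(d),
$$\|F\|_{\rm op}\le\|F\|_F\le6\eta\|G\|_F\le6\eta\sqrt r\le1 .$$
The matrix $Z^{1/2}EZ^{1/2}$ is diagonal, with $i$-th entry in $[0,4\eta G_{ii}]\subseteq[0,1/2]$. So Lemma 6 applies. By (10), and since $\sum_jG_{ij}^2\le G_{ii}$,
$$
\mathbb E_t[\mathrm{stab}\cdot\mathbb 1\{\text{plain}\}]\le16\eta^2\tau+\eta^2\sum_{i,j\in C}\frac{y_i'G_{ij}^2}{p_{ij}}\le16\eta^2\tau+6\eta^2\sigma\lesssim\eta^2\sigma .
$$

*Probes with $\eta^2N\le1/4$.* Lemma 6 applies with $E=\eta\hat G$ and $F=0$, and gives $\mathrm{stab}\le\eta^2N$. By Lemma 7 these rounds contribute $O(\eta^2\Lambda\sigma)$ in expectation.

*Probes with $\eta^2N>1/4$.* Take $p=8\log T$. By Lemma 7, $\|\eta^2N\|_{L^p}\lesssim p^4\rho\eta\lesssim c_0$. For small $c_0$ this norm is at most $1/(4e)$. Markov's inequality then bounds the probability of the event by $e^{-p}=T^{-8}$.

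Since $D_\Psi\ge0$ and $\|V-Z\|_F\le\sqrt d$ for $V\in\mathcal F_h$, we always have $\mathrm{stab}\le\sqrt d\,\eta\|\hat G\|_F$. By Cauchy–Schwarz and Lemma 7, these rounds contribute $O(d^{5/2}T^{-4})=O(1/T)$. ∎

## B Omitted Details for Section 3.2

We prove the lower bound of Theorem 2. As in the lower bound for linear bandits on a sphere (Rusmevichientong and Tsitsiklis, 2010), small regret forces the learner to estimate the optimum well but also limits the information it receives. We quantify this with the van Trees inequality (Gill and Levit, 1995), whose short derivation we include.

**The instances.** Let $f(u)=\cos^2(\pi u/2)$ on $[-1,1]$ and $f=0$ elsewhere. This is a symmetric, continuously differentiable density with $\int f'^2/f=\pi^2$. Set
$$
\delta^2=\frac1{20\sqrt{d\max\{d,T\}}},\qquad\text{so that}\qquad d\delta^2\le\frac1{20},\quad dT\delta^4\le\frac1{400}.
$$
Draw $\Theta\in\mathbb R^{n\times k}$ with independent entries of density $f(\cdot/\delta)/\delta$. Let
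$$B=\begin{pmatrix}I_k\\ \Theta\end{pmatrix}$$
have columns $b_1,\dots,b_k$. Given $\Theta$, the data are i.i.d.:
$$
z_t=\frac14b_{i_t}+\frac{\xi_t}{2\sqrt d}.
$$
Here $i_t$ is uniform on $\{1,\dots,k\}$, and $\xi_t$ is an independent vector with i.i.d. coordinates of density $f$. Since $\|b_i\|^2\le2$, we have $\|z_t\|\le1$.

Given $\Theta$, the second moment of $z_t$ is $BB^\top/(16k)$ plus a multiple of $I$. Since $B^\top B\succeq I_k$, its eigengap is at least $1/(16k)$. Define
$$
\ell_t=\|(I-P_t)B\|_F^2,\qquad\varepsilon=\frac1{Tnk}\sum_{t=1}^T\mathbb E\,\ell_t .
$$
The expected regret in round $t$ is $\mathbb E\,\ell_t/(16k)$. So the pseudo-regret, averaged over $\Theta$, equals $Tn\varepsilon/16$. We will show that $\varepsilon\ge\delta^2/30$.

**Small regret gives a good estimate.** Let $\hat\Theta_t$ be the lower-left $n\times k$ block of $P_t$. Let $P_\Theta$ be the projector onto the range of $B$. Its lower-left block is $\bar\Theta=\Theta(I+\Theta^\top\Theta)^{-1}$. Both projectors are symmetric of rank $k$, and $P_\Theta\preceq BB^\top$. Hence
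$$
\|\hat\Theta_t-\bar\Theta\|_F^2\le\tfrac12\|P_t-P_\Theta\|_F^2=\langle I-P_t,P_\Theta\rangle\le\ell_t .
$$
A singular value $u$ of $\Theta$ gives the singular value $u^3/(1+u^2)\le u^2/2$ of $\Theta-\bar\Theta$. The entries of $\Theta$ are independent, centered and bounded by $\delta$, so
$$
\mathbb E\|\Theta-\bar\Theta\|_F^2\le\tfrac14\mathbb E\|\Theta^\top\Theta\|_F^2\le\tfrac14\big(kn^2+k(k-1)n\big)\delta^4\le\tfrac14nkd\,\delta^4 .
$$
Combining the two bounds,
$$
\frac1{Tnk}\sum_{t=1}^T\mathbb E\|\hat\Theta_t-\Theta\|_F^2\le2\varepsilon+\frac{d\delta^4}{2}\le2\varepsilon+\frac{\delta^2}{40}.\tag{14}
$$

**Small regret gives little information.** Consider the record consisting of the learner's random seed and the pairs $(i_t,o_t)$ for $t\le T$, where
$$
o_t=\frac14P_tb_{i_t}+\frac{\xi_t}{2\sqrt d}.
$$
Since $P_to_t=P_tz_t$, each $P_t$ is a function of the seed and the earlier pairs. Given the seed, the joint density of $\Theta$ and the pairs is
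$$
\phi\ \propto\ \prod_{j,i}f(\Theta_{ji}/\delta)\ \prod_{t=1}^T\prod_{l=1}^df\Big(2\sqrt d\,o_{tl}-\frac{\sqrt d}2(P_tb_{i_t})_l\Big).
$$
For a fixed record, $\phi$ is continuously differentiable in $\Theta_{ji}$ and vanishes at $\Theta_{ji}=\pm\delta$. Its derivative is zero wherever $\phi$ is zero.

Let $\zeta_{ji}=\partial\log\phi/\partial\Theta_{ji}$. Integration by parts gives $\mathbb E[(\hat\Theta_{t,ji}-\Theta_{ji})\zeta_{ji}]=1$. By Cauchy–Schwarz,
$$
\mathbb E(\hat\Theta_{t,ji}-\Theta_{ji})^2\ge1/J_{ji},\qquad J_{ji}:=\mathbb E\zeta_{ji}^2.\tag{15}
$$

The prior contributes to $\zeta_{ji}$ a term with second moment $\pi^2/\delta^2$. Round $t$ contributes
$$
-\mathbb 1\{i_t=i\}\,\frac{\sqrt d}2\sum_{l=1}^d(P_te_{k+j})_l\,\frac{f'(\xi_{tl})}{f(\xi_{tl})}.
$$
Given $\Theta$ and the past, this term has mean zero and variance $\frac{\pi^2d}{4k}(P_t)_{k+j,k+j}$. The contributions are therefore orthogonal, and the average of $J_{ji}$ over all $(j,i)$ is
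$$
\bar J=\frac{\pi^2}{\delta^2}+\frac{\pi^2d}{4kn}\sum_{t=1}^T\mathbb E\sum_{l>k}(P_t)_{ll}.
$$
Let $B_0$ be the matrix $B$ with $\Theta$ replaced by zero. Since $\operatorname{tr}P_t=k$,
$$
\sum_{l>k}(P_t)_{ll}=\|(I-P_t)B_0\|_F^2\le2\ell_t+2\|\Theta\|_F^2\le2\ell_t+2nk\delta^2 .
$$
Consequently
$$
\bar J\le\frac{\pi^2}{\delta^2}+\frac{\pi^2dT}{2}(\varepsilon+\delta^2).\tag{16}
$$

**Conclusion.** If $\varepsilon>\delta^2$, then $\varepsilon\ge\delta^2/30$ already. Otherwise (16) gives
$$\bar J\le\frac{\pi^2(1+dT\delta^4)}{\delta^2}\le\frac{10}{\delta^2}.$$
By (15) and Jensen's inequality, the left side of (14) is at least $1/\bar J\ge\delta^2/10$. Hence $\varepsilon\ge3\delta^2/80\ge\delta^2/30$.

In either case some value of $\Theta$ gives
$$
\mathrm{Reg}_T\ge\frac{Tn\delta^2}{480}=\frac{nT}{9600\sqrt{d\max\{d,T\}}}\ge10^{-4}\,n\min\Big\{\frac Td,\sqrt{\frac Td}\Big\}.\qquad ∎
$$
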